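\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\supp}{{\mathsf{supp}}}
\DeclareMathOperator{\RePart}{Re}
\DeclareMathOperator{\ImPart}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{A Short Proof of the Support-Size Bounds for $\varepsilon$-Capacity-Achieving Inputs of the Amplitude-Constrained AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $K_\varepsilon(A)$ be the least number of mass points with which an input on $[-A,A]$ can come within $\varepsilon$ nats of the capacity of the amplitude-constrained additive white Gaussian noise (AWGN) channel with unit noise variance. Barletta and Dytso showed that $K_{A^{-\beta}}(A)=\Theta(A\sqrt{\log A})$ for each fixed $\beta\ge1$, and that the order of $K_{\rme^{-A}}(A)$ lies between $A\sqrt{\log A}$ and $A^{3/2}$. We give a short, self-contained proof of their non-asymptotic bounds, with better constants, for all $A\ge18$ and $\beta\ge1$. For achievability, we add to the mutual information a small reward whose derivative is a Chebyshev polynomial, and Rouch\'e's theorem then bounds the number of mass points of the maximizer. Jensen's formula covers extremely small gaps. The converse is one application of Gibbs' inequality with a trigonometric test function. No approximation theory for Gaussian mixtures is needed.
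\end{abstract}

\section{Introduction}
The amplitude-constrained additive white Gaussian noise (AWGN) channel maps an input $X\in[-A,A]$ to
\begin{equation}
Y=X+Z,
\end{equation}
where the noise $Z\sim\mathcal N(0,1)$ is independent of $X$. Call a probability distribution \emph{admissible} if it is supported on $[-A,A]$. The capacity is
\begin{equation}
C(A):=\sup_{P_X\ \text{admissible}} I(X;Y).
\end{equation}

\subsection{Problem Formulation}
An admissible $P_X$ is \emph{$\varepsilon$-capacity-achieving} if $I(X;Y)\ge C(A)-\varepsilon$. Following Barletta and Dytso~\cite{BD}, we write $K_\varepsilon(A)$ for the smallest support size of such a distribution. Their main result~\cite[Thm.~2]{BD} states that, for $A>1600$ and $\beta\ge1$,
\begin{align}
K_{A^{-\beta}}(A)&\le 32\rme A\sqrt{c_2\log A},\label{eq:BD_poly}\\
K_{\rme^{-A}}(A)&\le c_3A^{3/2},\label{eq:BD_exp}
\end{align}
and that, for both $\varepsilon=A^{-\beta}$ and $\varepsilon=\rme^{-A}$,
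\begin{equation}\label{eq:BD_lower}
K_\varepsilon(A)\ge\frac{A}{2\sqrt2\,\pi}\sqrt{\log^+(c_1A)}.
\end{equation}
Here $c_1\approx1.4\cdot10^{-8}$, $c_2=\frac{(2\beta+5)\rme}{4\log2+3}$, and $c_3>\sqrt{12\kappa/\log\kappa}$ for a universal constant $\kappa\ge16\rme^3$. The purpose of this paper is to give a simpler proof of \eqref{eq:BD_poly}--\eqref{eq:BD_lower}.

\subsection{Literature Review}
Smith~\cite{Smith} combined the Karush--Kuhn--Tucker (KKT) conditions with analyticity to show that the exact optimizer has finite support. Dytso et al.~\cite{DYPS} bounded its size by $O(A^2)$, using Karlin's oscillation theorem and complex zero counting. Wang~\cite{Wang} proved superlinear growth, and Wang et al.~\cite{WBD} obtained a lower bound of order $A\sqrt{\log A}$.

More recently, Firdaus et al.~\cite{FBD} raised the lower bound to order $A^{4/3}$, while Li~\cite{Li} and Fan et al.~\cite{Fan} showed that the support size is asymptotic to an explicit multiple of $A^{4/3}$. The last two works imply $K_\varepsilon(A)=O(A^{4/3})$ uniformly in $\varepsilon$, which is stronger than \eqref{eq:BD_exp} for sufficiently large $A$. Their proofs are much longer than that of~\cite{BD}, and a count for the exact optimizer yields neither \eqref{eq:BD_poly} nor \eqref{eq:BD_lower}.

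The closest earlier work is therefore~\cite{BD} itself. Its upper bounds approximate the optimal output by a finite Gaussian mixture, using the local moment-matching theorem of Ma, Wu, and Yang~\cite{MWY}, and convert the $\chi^2$-error into an entropy loss. For very large $\beta$ they also invoke~\cite{DYPS}. Its lower bound wraps the output around a circle and applies a $\chi^2$-estimate from~\cite{WBD}. It then returns to relative entropy through total variation, which requires uniform bounds on the optimal and near-optimal output densities.

Several of our ingredients have precedents. Counting the complex critical points of a KKT function is the method of Polyanskiy and Wu~\cite{PW} for maximum likelihood estimation of mixtures, and it has been used for fading channels~\cite{Favano}. Jiang~\cite{Jiang} obtained sparse maximum likelihood estimators from a small random perturbation of the objective, by a dimension argument. We are not aware of an earlier use of a Chebyshev perturbation to control the number of critical points. In the converse, we modify the auxiliary output density behind McKellips' capacity bound~\cite{McKellips,TKB}. The modification rests on the low-rank property of trigonometric moment matrices exploited in~\cite{MWY,Wang,WBD}. Gaussian deconvolution of a test function also appears in~\cite[Lem.~6]{FBD}.

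\subsection{Outline and Contributions}
Section~\ref{sec:tools} proves two lemmas, one for each direction. Section~\ref{sec:main_results} states a strengthened form of \eqref{eq:BD_poly}--\eqref{eq:BD_lower} and derives it from them. Neither direction compares an output distribution with the optimal one, so the approximation theorem, the entropy stability bound, and the conversions between divergences all drop out. Only textbook facts are used without proof. Section~\ref{sec:conclusion} contains closing comments.

\subsection{Notation}
We write $\log$ for the natural logarithm, $a^+:=\max\{a,0\}$, and $\log^+a:=(\log a)^+$. The standard normal density is $\varphi$, and $h$ is differential entropy. An input $X\sim P$ has output density
\begin{equation}
f_P(y):=\int\varphi(y-x)\,\rmd P(x),
\end{equation}
and $I(X;Y)=h(f_P)-h(Z)$. The Chebyshev polynomial $T_N$ is the real polynomial of degree $N$ such that $T_N(\cos w)=\cos(Nw)$ for all $w\in\mathbb C$. In particular, $|T_N|\le1$ on $[-1,1]$.

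\section{Tools and Preliminaries}
\label{sec:tools}

\subsection{Counting Zeros}
We use two classical facts about entire functions~\cite[Chs.~10, 15]{Rudin}. Zeros are counted with multiplicity.
\begin{itemize}
\item \emph{Rouch\'e's theorem.} If $|F|<|p|$ on an ellipse, then $F+p$ and $p$ have equally many zeros inside it.
\item \emph{Jensen's formula} implies that, if $F(z_0)\neq0$, the number of zeros of $F$ in $|z-z_0|\le R$ is at most
\begin{equation}\label{eq:jensen}
\log_2\frac{\max_{|z-z_0|=2R}|F(z)|}{|F(z_0)|}.
\end{equation}
\end{itemize}

\subsection{Perturbed KKT Conditions}
The first lemma says that a gap of $\varepsilon$ lets us insert any sufficiently small polynomial into the equation for the mass points.

\begin{lem}[Perturbed optimizer]\label{lem:kkt}
Let $A>0$ and $\varepsilon>0$, and let $p$ be a real polynomial with $|p|\le\varepsilon/(2A)$ on $[-A,A]$. There exist an $\varepsilon$-capacity-achieving $P$ and an entire function $F$ such that $F+p$ vanishes on $\supp(P)\cap(-A,A)$ and
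\begin{equation}\label{eq:growth}
|F(z)-z|\le A\,\rme^{(\ImPart z)^2/2},\qquad z\in\mathbb C.
\end{equation}
\end{lem}

\begin{proof}
Let $c(x):=\int_0^xp(u)\,\rmd u$ and, for admissible $Q$, define
\begin{equation}
J(Q):=h(f_Q)+\int c\,\rmd Q.
\end{equation}
The bounds $\varphi(|y|+A)\le f_Q(y)\le\varphi((|y|-A)^+)$ show that $f_Q$ has Gaussian tails and that $|\log f_Q|$ grows at most quadratically, uniformly in $Q$. Hence limits and derivatives with respect to $Q$ pass under the entropy integral. In particular, $J$ is continuous on the weakly compact set of admissible distributions, and so it has a maximizer $P$. Since $|c|\le\varepsilon/2$ on $[-A,A]$, we have $h(f_P)\ge h(f_Q)-\varepsilon$ for every admissible $Q$. Thus $P$ is $\varepsilon$-capacity-achieving.

Next, let
\begin{equation}
G(x):=c(x)-\bbE[\log f_P(x+Z)].
\end{equation}
For $x\in[-A,A]$, the right derivative of $s\mapsto J((1-s)P+s\delta_x)$ at $s=0$ equals $G(x)-\int G\,\rmd P$, and it is nonpositive. The continuous function $G$ is therefore bounded on $[-A,A]$ by its own $P$-average, so it attains its maximum over $[-A,A]$ at every point of $\supp(P)$. It follows that $G'=0$ on $\supp(P)\cap(-A,A)$.

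Differentiating $f_P$ gives Tweedie's formula $(\log f_P)'(y)=m(y)-y$, where
\begin{equation}
m(y):=\frac{\int x\,\varphi(y-x)\,\rmd P(x)}{f_P(y)}\in[-A,A].
\end{equation}
Consequently, $G'=F+p$ on $\mathbb R$, with
\begin{equation}
F(z):=z-\int_{\mathbb R}m(y)\,\varphi(y-z)\,\rmd y.
\end{equation}
Since $|m|\le A$ and $|\varphi(y-z)|=\varphi(y-\RePart z)\,\rme^{(\ImPart z)^2/2}$, the function $F$ is entire and satisfies \eqref{eq:growth}.
\end{proof}

For $p=0$, this is Smith's optimality condition~\cite{Smith} in differentiated form; see also~\cite[Eq.~(2.1)]{Fan}. What we gain is the freedom to choose $p$: although $F$ depends on $p$, the bound \eqref{eq:growth} does not.

\subsection{A Trigonometric Test Function}
The second lemma provides a bounded function that distinguishes the output of a $K$-point input from the uniform distribution on $[-A,A]$.

\begin{lem}[Test function]\label{lem:test}
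Let $A>0$, let $x_1,\dots,x_K\in[-A,A]$, and put $M:=\rme^{2\pi^2K^2/A^2}$. There is a real trigonometric polynomial $\tau$ such that
\begin{enumerate}
\item $\bbE[\tau(x_j+Z)]=0$ for every $j$;
\item $\frac1{2A}\int_{-A}^A\tau(y)\,\rmd y\ge\frac12$;
\item $|\tau(y)|\le M$ for every $y\in\mathbb R$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $n:=2K+1$ and define the column vector
\begin{equation}
v(z):=\frac1{\sqrt n}\big(\rme^{\rmi\pi kz/A}\big)_{k=-K}^{K},\qquad z\in\mathbb C.
\end{equation}
Let $\Pi$ be the orthogonal projection of $\mathbb C^n$ onto the orthogonal complement of $v(x_1),\dots,v(x_K)$, and set
\begin{equation}
r(z):=v(-z)^{\mathsf T}\,\Pi\,v(z),\qquad \tau(y):=\bbE[r(y+\rmi Z)].
\end{equation}
For real $x$ we have $r(x)=\|\Pi v(x)\|^2$. Thus $r$ is a real trigonometric polynomial of period $2A$ that vanishes at every $x_j$. Its constant term is $\tr(\Pi)/n\ge(n-K)/n\ge1/2$.

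Passing from $r$ to $\tau$ multiplies the coefficient of $\rme^{\rmi\omega y}$ by $\bbE[\rme^{-\omega Z}]=\rme^{\omega^2/2}$. Hence $\tau$ is real and has the same constant term, which proves 2). Adding the noise multiplies that coefficient by $\bbE[\rme^{\rmi\omega Z}]=\rme^{-\omega^2/2}$. Hence $\bbE[\tau(x+Z)]=r(x)$, which proves 1). Finally, for real $y$ and $s$, the Cauchy--Schwarz inequality and $\|\Pi\|\le1$ give
\begin{align}
|r(y+\rmi s)|&\le\|v(-y-\rmi s)\|\,\|v(y+\rmi s)\|\nonumber\\
&=\frac1n\sum_{k=-K}^K\rme^{2\pi ks/A},
\end{align}
where the two norms are equal by the symmetry $k\mapsto-k$. Since $\bbE[\rme^{2\pi kZ/A}]=\rme^{2\pi^2k^2/A^2}\le M$, this proves 3).
\end{proof}

\section{Main Result}
\label{sec:main_results}

\subsection{Bounds}

\begin{thm}\label{thm:main}
Let $A\ge18$.
\begin{itemize}
\item \emph{Polynomial gap.} For every $\beta\ge1$,
\begin{align}
\frac A{2\pi}\sqrt{\log^+\frac A{64}}&\le K_{A^{-\beta}}(A)\nonumber\\
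&\le29A\sqrt{(\beta+3)\log A}.\label{eq:main_poly}
\end{align}
\item \emph{Exponential gap.}
\begin{equation}\label{eq:main_exp}
\frac A{2\pi}\sqrt{\log^+\frac A{64}}\le K_{\rme^{-A}}(A)\le3A^{3/2}.
\end{equation}
\end{itemize}
\end{thm}

Theorem~\ref{thm:main} implies every part of~\cite[Thm.~2]{BD}:
\begin{itemize}
\item The bound \eqref{eq:BD_poly} follows because $c_2>(\beta+3)/4$, so that $32\rme\sqrt{c_2}>43\sqrt{\beta+3}$.
\item The bound \eqref{eq:BD_exp} follows because $c_3>\sqrt{12}>3$.
\item The bound \eqref{eq:BD_lower} follows because $c_1<1/64$.
\end{itemize}

\subsection{Achievability}
We choose $p$ to be small on $[-A,A]$ but larger than $F$ in modulus on a surrounding ellipse. The degree of $p$ then bounds the number of interior mass points.

\begin{thm}[Achievability bound]\label{thm:ach}
Let $A\ge1$ and $0<\varepsilon\le1$, and put $L:=\log(18A^2/\varepsilon)$. Then
\begin{equation}\label{eq:ach}
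K_\varepsilon(A)\le
\begin{cases}
2A\sqrt L+3,&L\le A^2,\\
26A^2+3,&L>A^2.
\end{cases}
\end{equation}
In particular, $K_\varepsilon(A)\le29A\sqrt L$ in both cases.
\end{thm}

\begin{proof}
\emph{Case $L\le A^2$:} Apply Lemma~\ref{lem:kkt} with
\begin{equation}
p(z):=\frac{\varepsilon}{2A}\,T_N\Big(\frac zA\Big),\qquad N:=\big\lceil2A\sqrt L\,\big\rceil.
\end{equation}
Let $t:=\sqrt L/A\le1$, and consider the ellipse $z=A\cos(\theta+\rmi t)$, $\theta\in[0,2\pi]$, which encloses $[-A,A]$. On it, $|z|\le A\cosh t\le2A$ and $|\ImPart z|\le A\sinh t\le\sqrt2\,At=\sqrt{2L}$. By \eqref{eq:growth},
\begin{equation}
|F(z)|\le2A+A\rme^{L}\le3A\rme^{L}.
\end{equation}
On the same ellipse,
\begin{align}
|p(z)|&=\frac{\varepsilon}{2A}\,|\cos(N\theta+\rmi Nt)|\nonumber\\
&\ge\frac{\varepsilon}{2A}\sinh(2L)\label{eq:cos_bound}\\
&>\frac{\varepsilon}{6A}\,\rme^{2L}=3A\rme^{L},\label{eq:p_large}
\end{align}
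where \eqref{eq:cos_bound} uses $|\cos(a+\rmi b)|^2=\cos^2a+\sinh^2b$ and $Nt\ge2L$; and \eqref{eq:p_large} uses $L\ge1$ and $\varepsilon\rme^L=18A^2$. By Rouch\'e's theorem, $F+p$ has at most $N$ zeros inside the ellipse. Allowing for the endpoints $\pm A$, we obtain $|\supp(P)|\le N+2\le2A\sqrt L+3$.

\emph{Case $L>A^2$:} Apply Lemma~\ref{lem:kkt} with $p=0$. By \eqref{eq:growth}, we have $|F(2A)|\ge A$, while on the circle $|z-2A|=6A$,
\begin{equation}
|F(z)|\le8A+A\rme^{18A^2}\le2A\rme^{18A^2}.
\end{equation}
The disk $|z-2A|\le3A$ contains $[-A,A]$, and by \eqref{eq:jensen} it holds at most $1+18A^2/\log2\le1+26A^2$ zeros of $F$. Allowing for the endpoints gives $|\supp(P)|\le26A^2+3$.

Finally, in each case the right side of \eqref{eq:ach} is at most $26A\sqrt L+3\le29A\sqrt L$.
\end{proof}

The second case reproves the $O(A^2)$ bound of~\cite{DYPS}. It is needed only because Theorem~\ref{thm:main} allows $\beta$ to be arbitrarily large for a given $A$. We now specialize to $A\ge18$.

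\paragraph*{Achievability for $K_{A^{-\beta}}(A)$}
Here $L=\log(18A^{\beta+2})\le(\beta+3)\log A$, so the last claim of Theorem~\ref{thm:ach} gives the upper bound in \eqref{eq:main_poly}.

\paragraph*{Achievability for $K_{\rme^{-A}}(A)$}
Here $L=A+\log(18A^2)\le A+3\log A\le2A\le A^2$. The first case of \eqref{eq:ach} gives
\begin{equation}
K_{\rme^{-A}}(A)\le2\sqrt2\,A^{3/2}+3\le3A^{3/2},
\end{equation}
which is the upper bound in \eqref{eq:main_exp}.

\subsection{Converse}
McKellips' bound compares the output with a density that is flat on $[-A,A]$ and has Gaussian tails. We tilt such a density by the test function of Lemma~\ref{lem:test}.

\begin{thm}[Converse bound]\label{thm:conv}
Let $A>0$. Every admissible input with $K$ mass points satisfies
\begin{equation}\label{eq:conv}
C(A)-I(X;Y)\ge\frac1{16}\exp\Big(-\frac{4\pi^2K^2}{A^2}\Big)-\frac3A.
\end{equation}
\end{thm}

\begin{proof}
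Take $\tau$ and $M$ from Lemma~\ref{lem:test}, applied to the mass points of $X$, and define
\begin{align}
b(y)&:=\tfrac12\big((|y|-A)^2-1\big)\,\mathbf 1\{|y|>A\},\\
\psi(y)&:=\frac{\tau(y)}{4M^2}+b(y).
\end{align}
Gibbs' inequality, applied to the density of $Y$ and the density proportional to $\rme^{-\psi}$, reads
\begin{equation}\label{eq:gibbs}
h(Y)\le\bbE[\psi(Y)]+\log\int_{\mathbb R}\rme^{-\psi(y)}\,\rmd y.
\end{equation}

We first show that $\bbE[\psi(Y)]\le0$. Property 1) gives $\bbE[\tau(Y)]=0$. For $|x|\le A$, the quantity $2\bbE[b(x+Z)]$ is the sum of the following integral at $a=A-x\ge0$ and at $a=A+x\ge0$:
\begin{align}
&\int_0^\infty(s^2-1)\,\varphi(s+a)\,\rmd s\nonumber\\
&\quad\le\int_0^\infty\big(s(s+a)-1\big)\,\varphi(s+a)\,\rmd s\nonumber\\
&\quad=\big[-s\,\varphi(s+a)\big]_0^\infty=0.
\end{align}
Hence $\bbE[b(Y)]\le0$, as required.

To bound the integral in \eqref{eq:gibbs}, put $u:=\tau/(4M^2)$, so that $|u|\le1/(4M)\le1/4$ by property 3). Then
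\begin{align}
\int_{\mathbb R}\rme^{-\psi}
&\le\int_{-A}^A(1-u+u^2)+\rme^{1/4}\int_{|y|>A}\rme^{-b}\label{eq:split}\\
&\le2A\Big(1-\frac1{8M^2}+\frac1{16M^2}\Big)+6\label{eq:use_props}\\
&=2A\Big(1-\frac1{16M^2}+\frac3A\Big),
\end{align}
where \eqref{eq:split} uses $\rme^{-u}\le1-u+u^2$ for $|u|\le1$; and \eqref{eq:use_props} uses property 2), the bound on $|u|$, and $\int_{|y|>A}\rme^{-b}=\sqrt{2\pi\rme}<6\rme^{-1/4}$. Since $\log(1+w)\le w$, \eqref{eq:gibbs} becomes
\begin{equation}\label{eq:h_upper}
h(Y)\le\log(2A)-\frac1{16M^2}+\frac3A.
\end{equation}

On the other hand, an input $U$ that is uniform on $[-A,A]$ gives
\begin{equation}\label{eq:h_lower}
C(A)+h(Z)\ge h(U+Z)\ge h(U)=\log(2A).
\end{equation}
Subtracting \eqref{eq:h_upper} from \eqref{eq:h_lower} yields \eqref{eq:conv}.
\end{proof}

If $\varepsilon\le1/A$, then \eqref{eq:conv} shows that an $\varepsilon$-capacity-achieving input with $K$ mass points has $\exp(4\pi^2K^2/A^2)\ge A/64$. Therefore
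\begin{equation}
K_\varepsilon(A)\ge\frac A{2\pi}\sqrt{\log^+\frac A{64}}.
\end{equation}
Both $A^{-\beta}$ and $\rme^{-A}$ are at most $1/A$ when $A\ge18$ and $\beta\ge1$. This gives the lower bounds in \eqref{eq:main_poly} and \eqref{eq:main_exp}, and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:conclusion}
The bounds of~\cite{BD} on $K_\varepsilon(A)$ follow from two small perturbations of classical arguments. Adding a Chebyshev term to Smith's optimality condition produces a near-optimal input with few mass points. Adding a trigonometric term to the exponent of McKellips' auxiliary density shows that inputs with too few mass points fall short of capacity.

For fixed $\beta\ge1$, Theorems~\ref{thm:ach} and~\ref{thm:conv} place the ratio $K_{A^{-\beta}}(A)/(A\sqrt{\log A})$ between $1/(2\pi)-o(1)$ and $2\sqrt{\beta+2}+o(1)$ as $A\to\infty$. We chose the constants to keep the proof short, and the exact dependence on $\beta$ is not determined here.

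\end{document}
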